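# THE THRESHOLD FOR UNIVERSAL CONSISTENCY OF A KERNEL-SMOOTHED MIXTURE DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

James, Priebe and Marchette (2001) fit a smoothed normal mixture to a kernel estimator with bandwidth $h_n$, adding components until the Kullback–Leibler distance improves by no more than a threshold $a_n$. This article determines when the selected mixture converges in total variation to the true density, whatever that density is. Under their bandwidth conditions, and for thresholds tending to zero no faster than $1/n$, it does so if and only if $\liminf a_n/h_n>0$. Sufficiency requires no smoothness or tail assumption. For the remaining thresholds in this range, including the recommended $3/n$ and that of BIC, there are continuous, compactly supported densities at which the estimate is inconsistent and its integrated squared error is almost surely unbounded.

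*AMS 2000 subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Finite mixture model, number of components, universal consistency, sign changes.

## 1. Introduction

Let $\phi_\sigma$ denote the $N(0,\sigma^2)$ density, and let $X_1,\dots,X_n$ be a sample from a density $g_0$ on the line. James, Priebe and Marchette (2001), henceforth JPM, estimate $g_0$ by

$$\hat f_n(x)=\sum_{j=1}^{\hat m_n}\hat\pi_j\,\phi_{\hat\sigma_j}(x-\hat\mu_j).$$

The parameters make $\phi_h*\hat f_n$ as close as possible to the kernel estimator with bandwidth $h=h_n$. The complexity $\hat m_n$ is the first at which a further component gains at most $a_n$. JPM allow any $a_n\to0$ and use $a_n=3/n$. They state that when $g_0$ is not a finite mixture, $\hat m_n$ diverges and $\hat f_n$ still converges to $g_0$. They neither prove this convergence nor specify its mode.

We show that weak convergence always holds, but convergence as a density estimate does not. Under their bandwidth conditions, and provided $a_n\to0$ and $\liminf na_n>0$,

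$$\hat f_n\to g_0\text{ in total variation for every }g_0\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{a_n}{h_n}>0 .$$

For the usual bandwidth, the smallest such threshold is therefore of order $n^{-1/5}$.

The failure below this order is not caused by sampling noise. We add a faint ripple to a smooth density. The stopping rule forces the ripple to be fitted, and every economical mixture that fits it has tall spikes. The criterion does not detect the spikes, because it examines the mixture only after convolution.

Work on this procedure and its relatives has concentrated on the number of components; see Woo and Sriram (2006), Gassiat and van Handel (2013) and Gassiat and Naulet (2026). Smoothing both data and model was studied by Basu and Lindsay (1994). The closest results known to us are those of Seo and Lindsay (2013), who prove universal consistency in the weak topology for doubly smoothed likelihood with a fixed bandwidth, and Ho, Nguyen and Ritov (2020), who treat a Hellinger version of the JPM rule on a compact parameter set. Neither gives convergence in total variation for a growing mixture with unrestricted variances.

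Consistent mixture density estimates are available by other methods, such as sieves with a variance floor [Genovese and Wasserman (2000)] or combinatorial selection [Biau and Devroye (2005)]. Arguments based on Kullback–Leibler approximation of $g_0$ [Li and Barron (2000)] cannot cover all densities, since a density with infinite variance is infinitely far from every finite normal mixture [see Nguyen (2026)].

Section 2 collects notation and known facts, and Section 3 describes the procedure. The characterization and the counterexample are proved in Section 4. Section 5 applies them to particular thresholds and bandwidths.

## 2. Preliminaries

Let $\mathscr F_m$ be the family of mixtures of at most $m$ normal laws. We admit variance zero, so that the minima below are attained. Put $m(g)=\min\{m:g\in\mathscr F_m\}$, with $m(g)=\infty$ if there is no such $m$.

Densities are identified with measures, and $\|\cdot\|$ is the total variation norm, which is the $L_1$ norm for functions. Lebesgue measure is written $|E|$. The variable $Z$ is standard normal, so $\Pr(|Z|\ge x)\le e^{-x^2/2}$. The kernel estimator is

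$$\tilde f_h(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i),$$

and $\mathrm{KL}(p,q)=\int p\log(p/q)$. We use the following facts.

**(F1)** If $h\to0$ and $nh\to\infty$, then $\|\tilde f_h-g_0\|\to0$ a.s. for every density $g_0$ [Devroye (1983)].

**(F2)** A linear combination of $M$ normal densities changes sign at most $2M-2$ times [Kalai, Moitra and Valiant (2010); tied variances follow by perturbation].

**(F3)** For a nonnegative integrable function on a bounded interval, Gauss quadrature gives a nonnegative measure with at most $r$ atoms and the same moments of degree less than $2r$. The atoms lie in the convex hull of the support [Szegő (1975), Section 3.4].

**(F4)** Cramér's inequality gives $|\phi_s^{(K)}(x)|\le s^{-K-1}\sqrt{K!}\,e^{-x^2/4s^2}$ [Abramowitz and Stegun (1964), 22.14.17]. The Legendre polynomials satisfy $|P_i|\le1$ on $[-1,1]$. By Laplace's integral, $|P_i(z)|\le(|z|+\sqrt{1+|z|^2})^i\le e^{i|z|}$ for complex $z$.

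Suppose the sample comes from a density $G$ carried by $[-2,2]$. Put $G_h=\phi_h*G$ and $\chi_n^2=\int(\tilde f_h-G_h)^2/G_h$. Then

$$E\chi_n^2\le\frac1n\int\frac{\phi_h^2*G}{\phi_h*G}\le\frac1n\int\sup_{|y|\le2}\phi_h(x-y)\,dx\le\frac{1+2/h}{n}. \tag{1}$$

If a density $q$ satisfies $q\ge G_h/2$, then $|q-G_h|\le q$, and hence

$$\mathrm{KL}(\tilde f_h,q)\le\int\frac{(\tilde f_h-q)^2}{q}\le4\chi_n^2+2\|q-G_h\|. \tag{2}$$

## 3. Estimation procedure

For a bandwidth $h$ and a threshold $a>0$, define

$$D_m=\min_{f\in\mathscr F_m}\mathrm{KL}(\tilde f_h,\phi_h*f),\qquad \hat m=\min\{m:D_m\le D_{m+1}+a\}.$$

This is rule (3) of JPM, with a threshold that does not depend on $m$, as in their implementation. Since $D_n=0$, we have $\hat m\le n$.

The minimum defining $D_m$ exists. Indeed, the densities $\phi_h*f$ are bounded by $1/h$, and along a suitable minimizing sequence each component converges or tends pointwise to zero. By Fatou's lemma the normalized limit is a minimizer.

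A *fit* $\hat f=\hat f_n$ is any minimizer for $m=\hat m$. An *approximate fit* is any $\hat f\in\mathscr F_{\hat m}$ with $\mathrm{KL}(\tilde f_h,\phi_h*\hat f)\le D_{\hat m}+a$. Approximate fits with positive variances always exist. The counterexample covers all of them, so it does not depend on admitting variance zero. Selections are taken to be measurable.

The definition of $\hat m$ gives

$$D_{\hat m}\le D_{\hat m+1}+a,\qquad(\hat m-j)a\le D_j-D_{\hat m}\quad(j\le\hat m), \tag{3}$$

and consequently

$$\hat m\le j+D_j/a\quad\text{for every }j. \tag{4}$$

Our conditions on the deterministic sequences $h=h_n$ and $a=a_n$ are

$$h_n\to0,\qquad nh_n/\log n\to\infty,\qquad a_n\to0,\qquad\liminf na_n>0. \tag{5}$$

The first three are those of JPM.

## 4. Main result

Both directions rest on one inequality. It says that a short combination of normal laws which is small after smoothing was already small at most points. The idea of testing against a polynomial with the same sign changes comes from the classical proof of the Sturm–Hurwitz theorem. See Eremenko and Novikov (2004), and Steinerberger (2020) and Jiang (2026) for other quantitative versions.

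**LEMMA 1.** *Let $u$ be a linear combination of $M$ normal laws whose absolute coefficients sum to at most 2. Let $u_0$ be the density of its absolutely continuous part. Let $b,\lambda>0$, $0<\theta<1$, $L\ge121$ and $W=b\sqrt L$, and put*

$$E_j=\{x:|x-jW|\le W/2,\ |u_0(x)|>\lambda\}.$$

*The number of integers $j$ with $|E_j|>\theta W$ is at most*

$$\frac{128M\log(2e/\theta)}{L}+\frac{4e^{L/8}\|\phi_b*u\|+4e^{-L/16}}{\lambda\theta W}. \tag{6}$$

PROOF. As $\varepsilon\to0$, $\phi_\varepsilon*u\to u_0$ almost everywhere, and this convolution does not increase $\|\phi_b*u\|$. We may therefore assume that all variances are positive. Rescale so that $b=1$.

By (F2), the first term of (6) bounds the number of $j$ for which $u$ has more than $L/\{32\log(2e/\theta)\}$ sign changes in $(jW-W,jW+W)$. Consider any other $j$ with $|E_j|>\theta W$, and translate so that $j=0$. Let $z_1,\dots,z_K$ be the sign changes in $(-W,W)$, and put

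$$\Pi(x)=\prod_{i=1}^K\frac{x-z_i}{W},\qquad\psi(x)=\Pi(x)e^{-x^2/4}.$$

Then $\psi u$ has constant sign on $(-W,W)$. The average of $\log|x-z_i|$ over $E_0$ is at least $\log(|E_0|/2e)$, its value for an interval centered at $z_i$. Jensen's inequality gives

$$\int_{E_0}|\Pi|\ge|E_0|(\theta/2e)^K\ge\theta We^{-L/32}.$$

Since $e^{-x^2/4}\ge e^{-L/16}$ on $E_0$, it follows that

$$\lambda\theta We^{-3L/32}\le\Big|\int\psi u\Big|+\int_{|x|>W}|\psi u|. \tag{7}$$

Because $K\le L/32$, we have $|\Pi(z)|\le(1+|z|/W)^K\le e^{W|z|/32}$ for complex $z$. Thus $|\psi(x)|\le e^{-6L/32}e^{-x^2/32}$ for $|x|>W$.

Next put $\Psi(x)=E\psi(x+iZ)$. Fourier transformation shows that $\phi_1*\Psi=\psi$, so $\int\psi u=\int\Psi\,(\phi_1*u)$. Using $W(|x|+|Z|)\le L+(x^2+Z^2)/2$, we obtain

$$|\Psi(x)|\le e^{L/32}e^{-15x^2/64}\,Ee^{17Z^2/64}\le2e^{L/32}e^{-x^2/32}.$$

Substituting in (7) and undoing the translation gives

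$$\lambda\theta W\le\int e^{-(x-jW)^2/32}\big\{2e^{L/8}|\phi_1*u|+e^{-L/16}|u|\big\}\,dx.$$

Now sum over $j$, using $\|u\|\le2$ and $\sum_je^{-(x-jW)^2/32}\le1+\sqrt{32\pi}/W\le2$. □

**THEOREM 1.** *Under (5), the following are equivalent for the fits $\hat f_n$.*

(i) $\liminf a_n/h_n>0$.

(ii) *For every density $g_0$, both $\hat m_n\to m(g_0)$ and $\|\hat f_n-g_0\|\to0$ a.s.*

(iii) *For every continuous, compactly supported density $g_0$, $\|\hat f_n-g_0\|\to0$ in probability.*

*Whether or not these hold, $\|\phi_{h_n}*\hat f_n-g_0\|\to0$ a.s. for every density $g_0$. In particular, $\hat f_n\to g_0$ weakly a.s.*

PROOF. The final assertions follow from (F1) and Lemma 3 below. Under (i) we have $na_n/\log n\to\infty$, so Lemmas 3 and 4 give (ii). Clearly (ii) implies (iii). If (i) fails, then (iii) fails by Theorem 2 with $\beta=0$. □

Let $\mathscr G$ consist of the infinitely differentiable densities $g<1$ which have compact support in $(-2,2)$ and exceed $1/4$ on $[-1,1]$. For $\beta\ge0$, let $\mathscr G_\beta$ be the closure of $\mathscr G$ in the Hölder space $C^\beta$, where $C^0$ carries the supremum norm.

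**THEOREM 2.** *There are absolute constants $c_0,\kappa>0$ with the following property. Assume (5), let $\beta\ge0$, and suppose that along a subsequence*

$$a_n/h_n\to0\quad\text{and}\quad a_n\le h_n^{1+\kappa\beta}.$$

*Then for every $g_0$ in a dense $G_\delta$ subset of $\mathscr G_\beta$,*

$$\limsup_n\Pr\big(\|\hat f_n-g_0\|\ge c_0\big)=1 .$$

*For $\beta=0$ the subset can be chosen so that also*

$$\limsup_n\int(\hat f_n-g_0)^2=\infty\quad a.s.,$$

*where the integral is infinite if $\hat f_n$ has an atom. These conclusions hold for arbitrary approximate fits. They also hold for any random bandwidth that lies in $[h_n,5h_n]$ with probability tending to one.*

PROOF. Call a sample *$\eta$-spiked* if every approximate fit $\hat f$, at every bandwidth in $[h_n,5h_n]$, satisfies

$$\hat f(U)\ge\eta/50\quad\text{for some set }U\text{ with }|U|\le2\eta^3. \tag{8}$$

Let $\mathscr O_{i,\eta}$ consist of those $g\in\mathscr G_\beta$ which, for some $n\ge i$, give probability greater than $1-1/i$ to a Borel set of $\eta$-spiked samples of size $n$. This set is open, because the laws of the sample under $g$ and $g'$ differ by at most $n\|g-g'\|$.

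Take the constant $\eta_0\le1/20$ from Lemma 7 below, and put $\kappa=\eta_0^{-3}$. Lemmas 6 and 7 show that $\mathscr O_{i,\eta_0}$ is dense. When $\beta=0$ they show that $\mathscr O_{i,\eta}$ is dense for every $\eta\le\eta_0$.

By Baire's theorem $\bigcap_i\mathscr O_{i,\eta}$ is dense for these $\eta$. For each of its members, (8) holds with probability tending to one along a subsequence, and hence infinitely often a.s. Since $g_0\le1$, (8) and the Cauchy–Schwarz inequality give

$$\|\hat f-g_0\|\ge\frac{\eta}{100},\qquad\int(\hat f-g_0)^2\ge\frac{(\eta/100)^2}{2\eta^3}.$$

Take $c_0=\eta_0/100$. For $\beta=0$, intersect also over $\eta=\eta_0/j$, $j\ge1$. □

### 4.1. Sufficiency

The first step adds one component to the fit, as in Leroux (1992) and Li and Barron (2000). The resulting bound does not require $D_{\hat m}$ to be small.

**LEMMA 2.** *Let $\hat f$ be an approximate fit, $p=\tilde f_h$ and $q=\phi_h*\hat f$. Let $\gamma=\phi_s*\nu$, where $\nu$ is a probability measure and $s\ge h$. For every bounded interval $I$ and $0<\varepsilon\le1/(2s)$,*

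$$\|p-q\|\le5\sqrt\Delta,\qquad\Delta=\|p-\gamma\|+2\int_{I^c}p+\varepsilon(|I|+s)+\frac{2a}{\varepsilon s}.$$

PROOF. Let $\varphi$ be a translate of $\phi_s$. By (3),

$$2a\ge\int p\log\frac{(1-\varepsilon s)q+\varepsilon s\varphi}{q}\ge\log(1-\varepsilon s)+\varepsilon s\int\frac{p\varphi}{q+\varepsilon}.$$

Here we used $\log(1+z)\ge z/(1+z)$ and $s\varphi\le1$. Averaging over translates gives

$$\int\frac{p\gamma}{q+\varepsilon}\le1+\varepsilon s+\frac{2a}{\varepsilon s}.$$

Put $w=\min(p,\gamma)1_I$ and $\delta=1-\int w$, so that $2\delta\le\|p-\gamma\|+2\int_{I^c}p$. Expanding the square and using $w^2\le p\gamma$ shows that

$$\int_I\frac{(w-q-\varepsilon)^2}{q+\varepsilon}\le\Delta.$$

By the Cauchy–Schwarz inequality,

$$\tfrac12\|p-q\|=\int(p-q)_+\le\delta+\varepsilon|I|+\int_I|w-q-\varepsilon|\le\Delta+\sqrt{\Delta(1+\Delta)}.$$

This proves the claim for $\Delta\le1$, and otherwise it is trivial. □

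**LEMMA 3.** *Consider any fixed sequence of samples, bandwidths $h\to0$ and thresholds $a\to0$ for which $\|\tilde f_h-g_0\|\to0$. Then the fits satisfy*

$$\|\phi_h*\hat f-g_0\|\to0,\qquad\liminf\hat m\ge m(g_0).$$

*If also $h=O(a)$ or $\hat mh=O(1)$, then $\|\hat f-g_0\|\to0$.*

PROOF. Apply Lemma 2 with $\gamma=\phi_s*g_0$ and fixed $s,I,\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, and finally $s\to0$ and $I\uparrow\mathbb R$. This gives $\|q-g_0\|\to0$. The assertion about $\hat m$ follows because $q\in\mathscr F_{\hat m}$ and each $\mathscr F_m$ is weakly closed.

Write $q=\sum_j\pi_j\varphi_j$, where $\varphi_j$ has mean $\mu_j$ and standard deviation $s_j\ge h$. All weights are positive by (3). Fix $T>0$ and split $\hat f=f_1+f_2$, where $f_1$ contains the $m_1$ components with $|\mu_j|\le T$ and $s_j\le1$. We first show that

$$m_1\le(4T+4)/h+2/a. \tag{9}$$

Put $p_j=p\pi_j\varphi_j/q$. If $q'=\sum\pi_j\varphi_j'$ for other normal densities $\varphi_j'$, then Jensen's inequality, as used in the EM algorithm [Dempster, Laird and Rubin (1977)], gives

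$$\mathrm{KL}(p,q')-\mathrm{KL}(p,q)\le\sum_j\int p_j\log(\varphi_j/\varphi_j'). \tag{10}$$

Hence $\int(x-\mu_j)p_j=0$, since otherwise moving $\mu_j$ would improve the fit.

Round $s_j$ up to $s_j'\in\{h,2h,4h,\dots\}$, and round $\mu_j$ toward zero to a multiple $\mu_j'$ of $s_j'$. Do this only for the components of $f_1$. The corresponding term of (10) is at most

$$\Big\{\log\frac{s_j'}{s_j}+\frac{(\mu_j-\mu_j')^2}{2s_j'^2}\Big\}\int p_j\le2\int p_j .$$

The criterion therefore increases by at most 2. The number of distinct rounded components is at most

$$\sum_{i\ge0:\,2^ih<2}\Big(\frac{2T}{2^ih}+1\Big)\le\frac{4T+4}{h}.$$

Now (3) gives (9). Under either additional hypothesis, then, $m_1h=O(1)$.

Put $q_i=\phi_h*f_i$. For each $\delta>0$, the function $\phi_\sigma(y)$ and its first two derivatives in $y$ are bounded on $\{|y|\ge\delta\}\cup\{\sigma\ge1/2\}$. Hence the $q_2$ are uniformly bounded and equicontinuous on compact subsets of $(-T,T)$. The same holds for the $q_1$ on compact subsets of $\{|x|>T\}$.

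Since $q_1+q_2\to g_0$ in $L_1$, every subsequence of the $q_1$ has a further subsequence converging almost everywhere. That convergence also holds in $L_1$, because $0\le q_1\le q$. The $q_1$ are thus relatively compact in $L_1$, and so $\|q_1-\phi_h*q_1\|\to0$.

Apply Lemma 1 to $u=f_1-q_1$, with $b=h$ and $M=2m_1$. We have just shown that $\|\phi_h*u\|\to0$. Therefore, with $C$ independent of $L$ and $\theta$,

$$\limsup_n\big|\{|x|\le T:|u_0(x)|>\lambda\}\big|\le2T\theta+\frac{C\log(2e/\theta)}{\sqrt L}+\frac{4e^{-L/16}}{\lambda\theta}.$$

Letting $L\to\infty$ and then $\theta\to0$ shows that $u_0\to0$ in measure on $[-T,T]$. The heat equation and the derivative bounds above give $f_2-q_2=O(h^2)$ on compact subsets of $(-T,T)$.

As $T$ is arbitrary, the density $\hat f_0$ of the absolutely continuous part of $\hat f$ tends to $g_0$ in measure on bounded sets. Dominated convergence gives $\|\hat f-g_0\|=2\int(g_0-\hat f_0)_+\to0$. □

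The remaining step is a routine bracketing argument.

**LEMMA 4.** *Under (5), if $m_0=m(g_0)<\infty$ and $na_n/\log n\to\infty$, then $\hat m_n\le m_0$ eventually a.s.*

PROOF. We may assume $1/n\le h\le1$. A normal density whose standard deviation or absolute mean exceeds $n^3$ is $O(n^{-3})$ on $[-n,n]$. Discarding such components and rounding the other parameters gives at most $n^C$ subprobability densities $q$ with the following property. Every $\phi_h*f$ with $f\in\mathscr F_{m_0+1}$ lies below some $q+n^{-2}$ on $[-n,n]$.

Let $\bar q$ equal $q+n^{-2}$ on this interval and $g_h=\phi_h*g_0$ elsewhere. For large $n$, $\int\bar q\le1+3/n$. Independence and Jensen's inequality give

$$E\exp\Big\{n\int\tilde f_h\log(\bar q/g_h)\Big\}\le\Big(\int\bar q\Big)^n\le e^3 .$$

By Markov's inequality and the Borel–Cantelli lemma, all the exponents are eventually at most $(C+2)\log n$ a.s.

Also $\log(\phi_h*f/g_h)\le\log n+C(1+x^2)$, and eventually $\max_i|X_i|\le n/2$. The region $|x|>n$ therefore contributes at most $o(1/n)$ to the integral below, and

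$$D_{m_0}-D_{m_0+1}\le\sup_{f\in\mathscr F_{m_0+1}}\int\tilde f_h\log\frac{\phi_h*f}{g_h}=O\Big(\frac{\log n}{n}\Big)\quad\text{a.s.}$$

This is eventually less than $a_n$. □

### 4.2. Necessity

We use moment matching, a familiar device for normal mixtures [see Ghosal and van der Vaart (2001)], in the following form.

**LEMMA 5.** *Let $\nu=\sum\nu_j$, where the signed measures $\nu_j$ are carried by nonoverlapping intervals $J_j\subset[-3,3]$ of length $d$. Suppose that $\|\nu_j\|\le2d$ and that each $\nu_j$ annihilates polynomials of degree less than $K$. Then, with $C$ absolute,*

$$\|\phi_s*\nu\|+\sup|\phi_s*\nu|\le C\Big(1+\frac ds\Big)\Big(\frac{ed^2}{4Ks^2}\Big)^{K/2}.$$

PROOF. Taylor's formula at the midpoint of $J_j$, together with (F4) and $K!\ge(K/e)^K$, gives

$$|\phi_s*\nu_j(x)|\le\frac{2d}{s}\Big(\frac{ed^2}{4Ks^2}\Big)^{K/2}\exp\{-\mathrm{dist}(x,J_j)^2/4s^2\}.$$

The exponential factors sum to $O(1+s/d)$. Each has integral $O(d+s)$, and there are at most $6/d$ of them. □

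For the rest of this section assume (5), and let $n$ run through a subsequence on which $\tau=a/h\to0$. Fix $g\in\mathscr G$ and $0<\eta\le1/20$, and define

$$L=\log(1/\tau),\qquad W=5h\sqrt L,\qquad\ell=\min(W,1),\qquad t=W/\ell,$$

$$k=\lceil50L/\log(et)\rceil,\qquad r=\lceil4\eta k\rceil .$$

All statements below are for sufficiently large $n$. Since $1\le t\le\sqrt L$, both $k$ and $r$ are at least of order $L/\log L$. After passing to a further subsequence, either $W\to0$ or $\inf W>0$. The second case arises only for very slowly decreasing bandwidths.

The *cells* are those intervals $I_j$, with center $j\ell$ and length $\ell$, which lie in $[-1/2,1/2]$. Their number $N$ satisfies $1/3\le N\ell\le1$.

**LEMMA 6.** *There are densities $G=G_n\in\mathscr G$, and mixtures $f^*$ with at most $7r/\ell$ components, having the following properties.*

(a) *$G\to g$ uniformly. If $a\le h^{1+\beta/\eta^3}$, then $G\to g$ in $C^\beta$.*

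(b) *$\phi_h*f^*\ge\frac12\phi_h*G$ and $\|\phi_h*(f^*-G)\|\le\tau$.*

(c) *There is a set $U^*$ with $|U^*|\to0$ such that, uniformly over unions $V$ of cells,*

$$f^*(V\setminus U^*)\le\int_Vg-\eta|V|/4+o(1).$$

PROOF. Put $r_1=r$ if $W\to0$, and $r_1=\lceil\sqrt r\,\rceil$ otherwise. Set

$$\sigma=\ell\sqrt{r_1}/r,\qquad\rho=\ell/k^2\le\sigma .$$

In both cases $\sigma^2L\to0$ and $\ell^2/\sigma^2\ge r_1$. Let $A_j\subset B_j$ be concentric with the cell $I_j$, with lengths $\eta\ell$ and $2\eta\ell$. Let $A$ and $B$ be their respective unions, and write

$$\phi_\sigma*g=v+w,\qquad v=\phi_\sigma*(g1_A),\qquad w=\phi_\sigma*(g1_{A^c}).$$

Outside $B$, both the supremum and the integral of $v$ are at most $e^{-\eta^2r_1/8}$.

*The smooth part.* Partition the line into intervals of length $d=\sigma\sqrt{r_1}=\ell r_1/r$. On each, replace $g1_{A^c}$ by its $r_1$-point Gauss quadrature. The resulting measure $Q$ has at most $6r/\ell$ atoms. Lemma 5 gives

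$$\sup|\phi_\sigma*Q-w|\le C\sqrt{r_1}\,(e/8)^{r_1}. \tag{11}$$

*The spikes.* Let $R_j$ be the $r$-point Gauss quadrature of $v1_{B_j}$. Put $\nu_j=R_j-v1_{B_j}$, so that $\|\nu_j\|\le\ell$. In the coordinate $y=2(x-j\ell)/\ell$, this measure is carried by $|y|\le2\eta$ and annihilates polynomials of degree less than $2r$. Apply Cauchy's estimate on the circle of radius $4\eta$ to the Taylor series of $P_i$. By (F4),

$$\Big|\int P_i(y)\,d\nu_j\Big|\le2\ell\,4^{-r}e^{4\eta k}\le2\ell(e/4)^r\qquad(i<k).$$

*The ripple.* Define

$$\zeta_j(x)=1_{I_j}(x)\,\ell^{-1}\sum_{i<k}(2i+1)P_i(y)\int P_i\,d\nu_j .$$

By orthogonality, $\zeta_j$ and $\nu_j$ have the same moments of degree less than $k$. Moreover $|\zeta_j|\le2k^2(e/4)^r$. Set

$$F=\phi_\sigma*Q+\sum_jR_j,\qquad H=\phi_\sigma*Q+v1_B+\sum_j\zeta_j .$$

These have a common total mass $\alpha\to1$. The preceding bounds give

$$\sup|H-\phi_\sigma*g|\le e^{-\eta^2r_1/10}. \tag{12}$$

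In particular $H\ge1/8$ on $[-1,1]$. Outside this interval, $H=\phi_\sigma*Q\ge0$.

Fix a smooth function $0\le\xi\le1$ with compact support in $(-2,2)$, equal to one on a neighborhood of the convex hull of the support of $g$. Define

$$f^*=\phi_\rho*F/\alpha,\qquad G=\xi\,(\phi_\rho*H)/\alpha',$$

where $\alpha'$ makes $G$ a density. The mixture $f^*$ has at most $6r/\ell+Nr\le7r/\ell$ components. Since $\sigma^2L\to0$, the normal tail bound gives

$$0\le\alpha-\alpha'\le Ce^{-c/\sigma^2}=o(\tau), \tag{13}$$

with $c>0$ depending on $\xi$.

*Proof of (a).* The function $\xi(\phi_\rho*\phi_\sigma*g)$ tends to $g$ in every $C^\beta$. By (12), it differs from $\alpha'G$ by $O(\rho^{-\beta}e^{-\eta^2r_1/10})$ in $C^\beta$. The case $\beta=0$ gives uniform convergence, and hence $G\in\mathscr G$.

If $\inf W>0$, then $\rho^{-1}=O(k^2)$ and $r_1\ge\sqrt{4\eta k}$, so the error tends to zero for every $\beta$. If $W\to0$, then $r_1\ge200\eta L$ and $\rho^{-1}=O(L^2/h)$. The error is then $O(L^{2\beta}h^{-\beta}\tau^{20\eta^3})$. This tends to zero, because the hypothesis says that $h^{-\beta}\le\tau^{-\eta^3}$.

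*Proof of (b).* Put $s^2=h^2+\rho^2$. Since $\log(et)\le t$,

$$\frac{e\ell^2}{4ks^2}\le\frac{25eL}{4kt^2}\le\frac{e\log(et)}{8t^2}\le\frac1{et}.$$

Lemma 5, applied to $F-H=\sum(\nu_j-\zeta_j)$, therefore gives

$$\|\phi_s*(F-H)\|+\sup|\phi_s*(F-H)|\le C\sqrt L\,\tau^{25}. \tag{14}$$

Together with (13), this shows that

$$\|\phi_h*(f^*-G)\|\le\alpha^{-1}\{\|\phi_s*(F-H)\|+2(\alpha-\alpha')\}\le\tau .$$

Next we claim that $|\phi_s*(F-H)|\le\frac14\phi_s*H$ everywhere. On $[-1,1]$ this follows from (14), since $\phi_s*H\ge1/32$ there. For $|x|>1$,

$$|\phi_s*(F-H)(x)|\le2\phi_s(|x|-\tfrac12),\qquad\phi_s*H(x)\ge\tfrac1{32}\phi_s(|x|-\tfrac34).$$

The ratio of these bounds is at most $64e^{-3/(32s^2)}\to0$, which proves the claim. Thus $\phi_h*f^*\ge(3\alpha'/4\alpha)\,\phi_h*G\ge\frac12\phi_h*G$.

*Proof of (c).* Let $U^*$ consist of the points within $\rho\sqrt k$ of an atom of some $R_j$. Then $|U^*|\le2Nr\ell k^{-3/2}\to0$, and $\phi_\rho*\sum R_j$ has mass at most $e^{-k/2}$ outside $U^*$.

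By (11), the rest of $\alpha f^*$ is uniformly within $o(1)$ of $g-\phi_\rho*\phi_\sigma*(g1_A)$. Since $\rho\le\sigma=o(\ell)$, the last convolution has mass at least

$$\int_{A\cap V}g-o(1)\ge\eta|V|/4-o(1)$$

in $V$. This proves (c). □

**LEMMA 7.** *There is an absolute constant $\eta_0\in(0,1/20]$ such that, for $\eta\le\eta_0$, a sample from $G_n$ belongs to a Borel set of $\eta$-spiked samples with probability tending to one.*

PROOF. Consider the samples in $[-2,2]^n$ with $\chi_n^2\le L^{1/4}\tau$. By (1) and (5), $E\chi_n^2=O(\tau)$, so this set has probability tending to one. Fix such a sample, a bandwidth $h'\in[h,5h]$ and an approximate fit $\hat f$ at that bandwidth. All bounds below are uniform in these choices.

We first bound the number of components. Convolution does not increase KL, so (2) and Lemma 6(b) give

$$\mathrm{KL}(\tilde f_{h'},\phi_{h'}*f^*)\le\mathrm{KL}(\tilde f_h,\phi_h*f^*)\le6L^{1/4}\tau .$$

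Since $r/\ell\ge40\eta\sqrt L/h$, inequality (4) yields

$$\hat m\le7r/\ell+6L^{1/4}/h\le8r/\ell .$$

Thus $u=\hat f-f^*$ has $M\le45Nr\le CN\eta L/\log(et)$ components, with $C$ absolute.

Next apply Lemma 2 at bandwidth $h'$, with $\gamma=\tilde f_{h'}$, $s=h'$, $\varepsilon=\sqrt\tau$ and $I=[-2-W,2+W]$. The mass of $\tilde f_{h'}$ outside $I$ is at most $\sqrt\tau$, so $\Delta=O(\sqrt{\tau L})$. Also $\|\tilde f_h-G_h\|^2\le\chi_n^2$. With $b=5h$, we obtain

$$\|\phi_b*u\|\le\|\phi_{h'}*\hat f-\tilde f_{h'}\|+\|\tilde f_h-G_h\|+\|G_h-\phi_h*f^*\|\le\tau^{1/5}. \tag{15}$$

Now use Lemma 1 with $\lambda=\eta/8$ and $\theta=\eta^3/t$, so that $\theta W=\eta^3\ell$. Since

$$\log(2e/\theta)\le\log(et)\log(2e/\eta^3),$$

the first term of (6) is at most $128C\eta\log(2e/\eta^3)N$. Choose $\eta_0$ so that this is at most $N/4$ for all $\eta\le\eta_0$. By (15) and $e^{L/8}=\tau^{-1/8}$, the second term is $o(1/\ell)=o(N)$.

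Each cell $I_j$ lies in the $j$th window of Lemma 1, because either $\ell=W$ or the only cell is $I_0$. Hence at least half of the cells satisfy

$$|\{x\in I_j:|u_0(x)|>\eta/8\}|\le\eta^3\ell .$$

Let $V$ be their union, so that $|V|\ge1/6$. Let $U$ be the union of $U^*$, the atoms of $\hat f$ and $\{x\in V:|u_0(x)|>\eta/8\}$. Then $|U|\le2\eta^3$, and Lemma 6(c) gives

$$\hat f(V\setminus U)\le f^*(V\setminus U^*)+\eta|V|/8\le\int_Vg-\eta/48+o(1). \tag{16}$$

Finally, $b/\ell=\max(L^{-1/2},5h)\to0$. Form $V'$ by removing a length $\sqrt{b\ell}$ from both ends of each cell of $V$, so that $|V\setminus V'|\to0$. By (15) and Lemma 6, $\|\phi_b*\hat f-g\|\to0$. Therefore

$$\hat f(V)\ge\int_{V'}\phi_b*\hat f-\Pr\big(|Z|\ge\sqrt{\ell/b}\big)=\int_Vg-o(1).$$

Subtracting (16) gives $\hat f(U)\ge\eta/48-o(1)$, and (8) follows. □

## 5. Examples

### 5.1. The recommended threshold

Take $a_n=3/n$, or the BIC threshold $a_n=3\log n/(2n)$. Then $a_n/h_n\to0$ for every bandwidth sequence allowed by JPM, so universal consistency always fails. If $h_n=n^{-\gamma}$ with $0<\gamma<1$, Theorem 2 supplies counterexamples in $C^\beta$ for every $\beta<(1-\gamma)/(\kappa\gamma)$.

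The theorem also covers their NKE implementation with the normal reference bandwidth $1.06\hat\sigma n^{-1/5}$. Every member of $\mathscr G_\beta$ has standard deviation in $[6^{-1/2},2)$. This bandwidth therefore eventually lies in $[h_n,5h_n]$, with $h_n=0.424\,n^{-1/5}$.

### 5.2. Hölder densities

The dependence on $\beta$ in Theorem 2 cannot be removed. Assume (5), let $0<\beta\le1$ and $g_0\in\mathscr G_\beta$, and suppose $a_n\ge h_n^{1+\beta/2}$. We show that $\|\hat f_n-g_0\|\to0$ in probability.

Let $Q$ be the law of $X_1$ rounded to $h\mathbb Z$. Then $\sup|\phi_{\sqrt h}*Q-g_0|=O(h^{\beta/2})$. Put

$$f=(1-\varepsilon)\phi_{\sqrt h}*Q+\varepsilon\phi_1,$$

with $\varepsilon$ a large multiple of $h^{\beta/2}$. This mixture has $O(1/h)$ components, satisfies $f\ge g_0/2$, and has $\|f-g_0\|=O(h^{\beta/2})$.

By (1), (2) and (4), $\hat m_nh_n$ is bounded in probability. Lemma 3 shows that $\|\hat f_n-g_0\|\,1\{\hat m_nh_n\le K\}\to0$ a.s. for each $K$, which proves the claim. For these classes the critical threshold thus lies between $h^{1+\kappa\beta}$ and $h^{1+\beta/2}$, subject to (5).

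### 5.3. Global penalization

One might choose $\hat m$ to minimize $D_m+ma$ over all $m$. This choice also satisfies (3), the only property of the rule used outside Lemma 4. All the conclusions about $\hat f_n$ therefore hold for it as well.

## 6. Conclusions

Under (5), the JPM mixture is consistent in total variation at every density exactly when the threshold is at least of the order of the bandwidth. With $a_n=h_n$, the complexity and the density are both estimated consistently. With a smaller threshold, the smoothed mixture $\phi_h*\hat f_n$ remains universally consistent and has the same number of components. We do not claim that a threshold of order $h_n$ is needed to estimate a finite complexity alone.

The results are asymptotic. The proof gives a very small $c_0$ and a very large $\kappa$, and does not indicate how serious the effect is at practical sample sizes. The exact exponent for Hölder classes remains open. So does the behavior of JPM's MKE variant, in which the bandwidth changes with the number of components.
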